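# The Dynamics of Tree Boosting: Fictitious Play and Non-Convergence at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost can miss the maximum margin. When it is given the weak classifier of least error, a small learning rate is known to remove most of the gap. In practice, however, weak classifiers are decision trees chosen by an impurity criterion or a Newton gain. We show that in this case the combined classifier need not converge at all, whatever the learning rate.

For every finite symmetric game, we construct a separable training set on which boosting carries out fictitious play in that game, to any prescribed accuracy. It follows that the normalized predictions can approximately obey an arbitrary differential equation for all time. In particular, any number of test points can receive every possible labeling infinitely often while the training loss decreases to zero. The results hold for AdaBoost, Real AdaBoost, Gentle AdaBoost and LogitBoost with stumps, and for the last two with greedy trees of any depth. In each case, one training set works for all learning rate schedules and all ways of breaking ties.

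**Keywords:** boosting, decision trees, dynamics, shrinkage, margins, fictitious play

## 1. Introduction

A boosting algorithm builds a combined classifier by adding one weak classifier at a time, each fitted to a reweighted training set. On separable data, AdaBoost (Freund and Schapire, 1997) drives its loss to zero. Many different classifiers have loss near zero, so the one that is returned is decided by the dynamics of the algorithm. The margin theory of Schapire et al. (1998) suggested that these dynamics might lead to a maximum margin classifier.

Rudin, Daubechies and Schapire (2004) showed that they do not always do so: AdaBoost's weights can enter a stable cycle that yields a smaller margin. Later work traced this failure to the size of AdaBoost's steps. Suitably vanishing steps give the maximum margin $\rho$ (Zhang and Yu, 2005), and steps equal to $\nu$ times the edge give an asymptotic margin of at least $(1-\nu/2)\rho$ (Telgarsky, 2013). Belanich and Ortiz (2012) proved that the combined classifier converges under conditions that include the eventual absence of ties. Recently Wang (2026) showed that the weights need not approach a cycle, and noted that this is still compatible with convergence of the classifier. Together these results suggest that boosting maximizes the margin, apart from an oscillation that shrinkage can suppress.

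These results concern a weak learner that minimizes the weighted error. Rudin et al. pointed out that practitioners use CART (Breiman et al., 1984) instead. They modeled the difference by allowing any sufficiently good weak classifier. But CART follows a definite rule: it maximizes the decrease of an impurity, such as the Gini index. Real AdaBoost (Schapire and Singer, 1999), Gentle AdaBoost and LogitBoost (Friedman et al., 2000) use rules of the same kind. So do XGBoost (Chen and Guestrin, 2016) and LightGBM (Ke et al., 2017), whose basic iteration for classification is LogitBoost when regularization is switched off. What do these algorithms converge to? With a small learning rate, do they at least maximize a margin of some other kind?

We show that no general statement of this sort is true. Boosting with a least-error weak learner solves a zero-sum game (Freund and Schapire, 1996). An impurity criterion measures each split against its variance under the current weights, and this makes the game general-sum. We prove that every symmetric game arises in this way, with boosting following Brown's (1951) fictitious play. From this we deduce that the predictions can follow any differential equation, and that they need not converge. All of this happens already for stumps on linearly separable data, where the search over splits is exhaustive. In that case it also happens for large random samples from a fixed distribution.

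Earlier analyses of Newton boosting concern convergence of the loss (Sun et al., 2014; Zozoulenko et al., 2026), which holds in all of our examples. Grønlund et al. (2020) found experimentally that margins do not account for the performance of gradient boosting. The work closest in spirit is that of Baek et al. (2026). Assuming convergence in direction, they show that a proxy for per-sample Adam maximizes a margin whose norm depends on its own dual solution. From game theory we borrow the cycling of fictitious play (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995) and the encoding of a continuous map as an imitation game (McLennan and Tourky, 2006). Andrade et al. (2021) proved a universality theorem for the replicator dynamics of matrix games. Our contribution is the reduction from games to boosting.

Section 2 states the algorithms, and Section 3 solves a small example exactly. Section 4 gives the general theorem. Sections 5 and 6 derive its consequences for differential equations and for convergence. The two constructions behind the general theorem are in the appendices.

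## 2. Notation and Introduction to Tree Boosting

A training set is a finite set of examples $(\mathbf x_i,y_i)$ with binary features, labels $y_i=\pm1$, and masses $\mu_i>0$. Scaling all masses has no effect. Rational masses therefore amount to repeating examples and starting from uniform weights.

The loss is either exponential, $\ell(z)=e^{-z}$, or logistic, $\ell(z)=\ln(1+e^{-z})$. Put $g=-\ell'$ and $w=\ell''$. For both losses, $w\le g\le\ell$, the logarithms of these three functions are 1-Lipschitz, and $g(z)/w(z)\to1$ as $z\to\infty$. Also,

$$g\le 2w\ \text{ and }\ \tfrac14e^{-z}\le w\le\ell\le e^{-z}\quad(z\ge0),\qquad \ell\le2.8\,w\quad(z\ge-\tfrac1{100}).\tag{1}$$

Let $F$ be the current combined classifier. The unnormalized margin of example $i$ is $z_i=y_iF(\mathbf x_i)$. For a set $S$ of examples, define

$$L(S)=\sum_{i\in S}\mu_i\ell(z_i),\quad \bar G(S)=\sum_{i\in S}\mu_ig(z_i),\quad G(S)=\sum_{i\in S}\mu_iy_ig(z_i),\quad H(S)=\sum_{i\in S}\mu_iw(z_i),$$

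and $r(S)=G(S)/H(S)$. We call $H(S)$ the *weight* of $S$. We omit $S$ when it is the whole training set.

If a feature splits $S$ into nonempty parts $S'$ and $S''$, its *gain* is

$$H(S')\phi(r(S'))+H(S'')\phi(r(S''))-H(S)\phi(r(S)).$$

The choice $\phi(r)=r^2$ is the Newton gain, which for the exponential loss is the Gini criterion. With this choice the gain equals

$$\frac{H(S')H(S'')}{H(S)}\big(r(S')-r(S'')\big)^2=\frac{H(S)H(S')}{H(S'')}\big(r(S')-r(S)\big)^2.\tag{2}$$

For the exponential loss we also allow the entropy criterion $\phi(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)$ and the Schapire–Singer criterion $\phi(r)=2-2\sqrt{1-r^2}$. All three are even, are smooth near $0$ with $\phi(r)=r^2+O(r^4)$, and satisfy $r^2\le\phi(r)\le2r^2$.

A *greedy tree of depth $D$* splits each node of depth less than $D$ on a feature of largest gain. A node with no positive gain may be left unsplit. A *stump* has $D=1$.

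**Tree boosting.** Start from $F_0=0$. At iteration $t$, grow a greedy tree, let $h_t$ take the value below on each leaf $S$, and set $F_{t+1}=F_t+\nu_th_t$.

| Algorithm | Loss | Value on leaf $S$ |
|---|---|---|
| AdaBoost | exponential | $\operatorname{sign}(r(S))\operatorname{artanh}\gamma$ |
| Real AdaBoost | exponential | $\operatorname{artanh}r(S)$ |
| Gentle AdaBoost | exponential | $r(S)$ |
| LogitBoost | logistic | $r(S)$ |

Here $\gamma=\sum_{\text{leaves}}|G(S)|/H$ is the edge, and $\operatorname{sign}(0)$ may be either of $\pm1$.

A *procedure* means one of the following:

- any of the four algorithms with stumps and an allowed criterion;
- Gentle AdaBoost or LogitBoost with $\phi(r)=r^2$ and greedy trees of a fixed depth $D\ge2$.

A *run* is a sequence $(F_t)$ obtained from any learning rates $\nu_t\in(0,1]$ with $\sum_t\nu_t=\infty$, and any choices among tied splits. Both constant and vanishing learning rates are included.

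## 3. The Dynamics in a Simple Case: A $288\times27$ Example

We first analyze Gentle AdaBoost with trees of depth 3 on a small training set. There are nine *types* of examples and nine *sites*, both indexed by pairs $(k,a)\in\mathbb Z_3\times\{1,2,3\}$. We call $k$ the *group*. Site $(k,a)$ *covers* type $(k,a)$ and all three types of group $k-1$.

For each type $i$ and label $y$ there are 16 examples of equal mass, indexed by $\mathbf e\in\mathbb F_2^4$. Each example carries one bit $b_j$ per site. The eight bits with $j\ne i$ are the eight linear forms in $\mathbf e$ that contain $e_4$. The bit $b_i$ equals $(1+y)/2$ for five of the eight values of $(e_1,e_2,e_3)$, and equals the opposite for the other three. Given the type and label, the nine bits are pairwise independent. Site $j$ provides three features,

$$x_j^0=b_j,\qquad x_j^{\pm}=b_j\oplus\mathbf 1[\,j\text{ covers }i\text{ and }y=\pm1\,].$$

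Suppose that margins depend only on the type, as they do initially. Normalize $H=1$ and let $d_i$ be the weight of type $i$. We follow the growth of one tree.

At the root, $x_j^0$ has gain $d_j^2/16$, and $x_j^\pm$ has gain $0$. The root therefore splits on $x_j^0$ for a heaviest type $j$.

Now let $S$ be a node defined by features of site $j$. Write a feature of another site $j'$ as a $\pm1$ variable $\chi$. Given the type, the label and $b_j$, the mean of $\chi$ is $\pm\frac14$ on type $j'$ and $0$ on all other types. By (2), its gain is $H(S)\operatorname{Cov}(\chi,y)^2/\operatorname{Var}(\chi)$, with weighted moments on $S$. Since $\operatorname{Var}(\chi)\ge\frac{15}{16}$, this is at most

$$\frac{B^2}{15H(S)},\tag{3}$$

where $B$ is the weighted sum of $|y-r(S)|$ over the examples of type $j'$ in $S$.

Each child of the root has weight $\frac12$, and there $B=d_{j'}/2$. So (3) is at most $d_j/30$. The child consists of covered positives, covered negatives, and a balanced uncovered part of some weight $u$. Each covered part has weight at least $3d_j/16$. By (2), splitting off the lighter one gains at least its weight. Hence the child splits on $x_j^+$ or $x_j^-$.

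One of the resulting nodes is pure, and splitting it further does not change its value. The other consists of the uncovered part and a covered part of weight $p\ge3d_j/16$. Separating these two gains $pu/H(S)$. If $j'$ is uncovered, then $B=d_{j'}/2\le\min(u,8p/3)$. If $j'$ is covered, then $B\le pu/H(S)\le\min(p,u)$. In both cases (3) is less than $pu/H(S)$, so the remaining feature of site $j$ is chosen.

The tree thus outputs $y$ on the examples covered by $j$, and $0$ on the rest. Margins again depend only on the type. Let $\lambda_j$ be the sum of the learning rates spent on site $j$. Let $T_k$ and $s_k$ be the sum and the minimum of the $\lambda_j$ in group $k$. We have reduced the algorithm to the following map:

> Choose $(k,a)$ minimizing the margin $\lambda_{(k,a)}+T_{k+1}$, and add $\nu_t$ to $\lambda_{(k,a)}$.

The chosen coefficient is the smallest in its group, so $3s_k\le T_k\le3s_k+2$. The least margin in group $k$ is $z_k=s_k+T_{k+1}$. An iteration in group $k$ begins with $z_k=\min_lz_l$, and raises $z_k$ by exactly the increase in $s_k$. By induction,

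$$\min_l z_l\le s_0+s_1+s_2.\tag{4}$$

This is an instance of a standard inequality for fictitious play (Monderer et al., 1997).

Whenever group $k$ is chosen, (4) gives $2s_{k+1}\le s_{k+2}$, and $z_k\le z_{k+1}$ gives $s_k\le T_{k+2}$. Some $s_k$ tends to infinity, so by the second inequality all three do. All three groups are therefore chosen infinitely often. Hence for some $k$, the algorithm switches infinitely often between $k$ and $k+1$, and also between $k-1$ and $k$.

At a switch of the first kind, $s_k\ge2s_{k+2}-O(1)\ge4s_{k+1}-O(1)$. This gives

$$s_k-s_{k+1}\ge\tfrac37(s_0+s_1+s_2)-O(1).$$

At a switch of the second kind, $s_{k+1}\ge2s_k-O(1)$, so $s_k-s_{k+1}\to-\infty$ along these switches.

Let $\mathbf x^k$ be the test point whose features $(x_j^0,x_j^+,x_j^-)$ are $(0,1,0)$ in group $k$, $(0,0,1)$ in group $k+1$, and $(0,0,0)$ otherwise. Then $F_t(\mathbf x^k)=T_k-T_{k+1}$. Finally, every type is covered by four sites, so the average of nine trees, one for each site, has margin $4/9$. Together with (4), this proves our first result.

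**Theorem 1** *On the $288\times27$ training set, every run of Gentle AdaBoost with greedy trees of depth 3 has the following properties.*

- *The normalized classifier $F_t/\sum_{\tau<t}\nu_\tau$ never has margin above $1/3$, although an average of its own trees has margin $4/9$.*
- *At one of the test points $\mathbf x^0,\mathbf x^1,\mathbf x^2$, the predicted label changes infinitely often and the normalized classifier does not converge.*

## 4. Generalization to Arbitrary Games

The three groups above play a version of rock-paper-scissors. We now show that any game can take its place, for any of our procedures.

A *game* $(\mathbf A,\mathbf c)$ consists of a rational $K\times K$ cost matrix $\mathbf A$, with $K\ge2$, and a vector $\mathbf c\in\mathbb R^K$ of initial costs. If $\mathbf s\ge0$ records how much each strategy has been played, the *regret* of strategy $k$ is

$$(\mathbf c+\mathbf{As})_k-\min_l(\mathbf c+\mathbf{As})_l.$$

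Strategy $k$ is an *$\varepsilon$-best reply* if its regret is at most $\varepsilon$. A sequence $(\mathbf s_t)$ with $\mathbf s_0=0$ is an *$\varepsilon$-fictitious play* if:

- **(F1)** $\mathbf s_{t+1}\ge\mathbf s_t$, $\|\mathbf s_{t+1}-\mathbf s_t\|_1\le\varepsilon$, and $\|\mathbf s_t\|_1\to\infty$;
- **(F2)** whenever $k$ is not an $\varepsilon$-best reply at any time in $[t,t')$, we have $s_{t',k}-s_{t,k}\le\varepsilon$.

The allowance in (F2) does not grow with the length of the interval. So if $\mathbf s_t/\|\mathbf s_t\|_1$ converges, its limit is an exact symmetric Nash equilibrium.

**Theorem 2** *Fix a procedure, a game, vectors $\boldsymbol\omega^1,\dots,\boldsymbol\omega^q\in\mathbb Q^K$, and $\varepsilon>0$. There are a training set, test points $\mathbf x^1,\dots,\mathbf x^q$, and a number $Z>0$ with the following property. In every run the loss decreases to zero, and there is an $\varepsilon$-fictitious play $(\mathbf s_t)$ such that*

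$$\big|F_t(\mathbf x^i)/Z-\langle\boldsymbol\omega^i,\mathbf s_t\rangle\big|\le\varepsilon(1+\|\mathbf s_t\|_1)\quad\text{for all }t\text{ and }i.\tag{5}$$

*On the training set, $F_t=O(1+\|\mathbf s_t\|_1)$.*

*For stumps, one linearly separable training set serves all four algorithms and all allowed criteria, and the conclusion survives all sufficiently small changes of its masses.*

By the last statement, the conclusion for stumps holds with probability tending to one when the training set is an i.i.d. sample from a fixed, finitely supported distribution.

The appendices prove the following version, in which the error is a constant.

**Proposition 3** *Fix a procedure, an integer matrix $\mathbf A$ with entries in $[M,2M]$ for some $M\ge1$, and integer vectors $\boldsymbol\omega^i$. There is a constant $C$ such that, for every $\mathbf c$ and every integer $W\ge1$, some training set and test points have the following property. In every run the loss decreases to zero, and there is a $C$-fictitious play for which $|F_t|\le C(1+\|\mathbf s_t\|_1)$ on the training set and*

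$$\big|F_t(\mathbf x^i)/W-\langle\boldsymbol\omega^i,\mathbf s_t\rangle\big|\le C+C\|\mathbf s_t\|_1/W.$$

*The last statement of Theorem 2 holds here as well.*

**Proof of Theorem 2** Let $d$ be a common denominator of $\mathbf A$ and the $\boldsymbol\omega^i$. Add one large integer to all entries of $d\mathbf A$, so that they lie in an interval $[M,2M]$. This addition changes no regret. Apply Proposition 3 to the resulting matrix and the vectors $d\boldsymbol\omega^i$, with $W\ge C/\varepsilon$ and initial costs $Wd\,\mathbf c$. Dividing the resulting play by $W$ gives an $\varepsilon$-fictitious play of $(\mathbf A,\mathbf c)$, and (5) holds with $Z=W^2d$. ∎

Both constructions for Proposition 3 follow the same plan. Strategy $l$ has a *block* $B_l$ of examples, made of a positive and a negative *cell*. Each cell has rational total mass $\mu_l\in[e^{-c_l},2e^{-c_l}]$. Strategy $k$ also has a *group* of $N$ features or sites, with coefficients $\lambda_j$. For a large integer $n$, put

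$$\Lambda=100,\quad Q=\Lambda^{2K},\quad a_{lk}=\Lambda^{K-k}A_{lk},\quad n_{lk}=\begin{cases}n&l\le k,\\ Qn&l>k,\end{cases}\quad s_k=\Lambda^{K-k}\min_{j\in\text{group }k}\lambda_j.\tag{6}$$

The numbers $a_{lk}$ set the signal that group $k$ carries on block $l$. They make the margins in $B_l$ close to $(\mathbf{As})_l$, so the heavy blocks are the approximate best replies. The numbers $n_{lk}$ set the variance of group $k$ on block $l$. They make the weak learner avoid any group whose own block is light. The mechanism is related to CART's preference for unbalanced splits (Breiman et al., 1984), and it rests on the following calculation.

**Lemma 4** *Let $\boldsymbol\pi$ be a probability vector and $\boldsymbol\psi$ a positive vector. Put $\bar a_k=\sum_l\psi_la_{lk}$ and $v_k=\sum_l\pi_ln_{lk}$. If $\pi_k\le1/Q$, then some $k'$ satisfies*

$$\bar a_{k'}/\sqrt{v_{k'}}\ge35\,\bar a_k/\sqrt{v_k}.$$

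**Proof** If $k\ge2$, take $k'=k-1$. Then $\bar a_{k-1}\ge\Lambda\bar a_k/2$ and $v_{k-1}=v_k+(Q-1)n\pi_k\le2v_k$. If $k=1$, take $k'=K$. Then $\bar a_K\ge\bar a_1/(2\Lambda^{K-1})$, $v_K=n$ and $v_1\ge Qn/2$. In both cases the factor gained is at least $\Lambda/(2\sqrt2)>35$. ∎

We will always take $\pi_l=H(B_l)/H$. Proposition 3 is proved for $D\ge2$ in Appendix A, and for stumps in Appendix B.

## 5. The Predictions Can Follow Any Differential Equation

Let $I=[-1,1]^q$, and let $|\cdot|$ be the Euclidean norm. We consider equations $\boldsymbol\xi'=f(\boldsymbol\xi)-\boldsymbol\xi$ with $f:I\to I$ continuous. Every continuous vector field with compact support in the interior of $I$ has this form after it is slowed by a constant factor.

**Theorem 5** *Fix a procedure, a continuous map $f:I\to I$, and $\delta>0$. There are a training set, test points $\mathbf x^1,\dots,\mathbf x^q$, and $Z>0$ with the following property. For every run, there is a sequence $1=\sigma_0\le\sigma_1\le\cdots$ tending to infinity with increments at most $\delta$, and a Lipschitz curve $\boldsymbol\xi:[0,\infty)\to I$ with $\boldsymbol\xi(0)=0$, such that*

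$$|\boldsymbol\xi'-(f(\boldsymbol\xi)-\boldsymbol\xi)|\le\delta\quad\text{almost everywhere},$$

$$\Big|\frac{(F_t(\mathbf x^1),\dots,F_t(\mathbf x^q))}{Z\sigma_t}-\boldsymbol\xi(\ln\sigma_t)\Big|\le\delta\quad\text{for all }t.$$

**Proof** We use the imitation game of McLennan and Tourky (2006). Let $R$ be the diameter of $I$, and let $0<h<1$. Choose a rational $h$-net $\mathbf p_1,\dots,\mathbf p_K$ of $I$, and rational points $\boldsymbol\eta_k\in I$ with $|\boldsymbol\eta_k-f(\mathbf p_k)|\le h$. Apply Theorem 2 with

$$A_{lk}=|\mathbf p_l|^2-2\langle\mathbf p_l,\boldsymbol\eta_k\rangle,\qquad c_l=|\mathbf p_l|^2,\qquad\omega^i_k=\eta_{k,i},\qquad\varepsilon=h^2/K.$$

Put $\sigma_t=1+\|\mathbf s_t\|_1$ and $\boldsymbol\zeta_t=\sum_ks_{t,k}\boldsymbol\eta_k/\sigma_t\in I$. By (5), the normalized predictions are within $\varepsilon\sqrt q$ of $\boldsymbol\zeta_t$. Moreover,

$$(\mathbf c+\mathbf{As}_t)_l=\sigma_t\big(|\mathbf p_l-\boldsymbol\zeta_t|^2-|\boldsymbol\zeta_t|^2\big),$$

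so every $\varepsilon$-best reply $k$ satisfies $|\mathbf p_k-\boldsymbol\zeta_t|\le2h$.

By (F1), we can divide time into windows in which $\sigma_t$ grows by between $h$ and $2h$. Interpolate $\mathbf s$ linearly in $\sigma$ between the ends of each window, and set $\boldsymbol\xi(\ln\sigma)=\sum_ks_k(\sigma)\boldsymbol\eta_k/\sigma$. Within a window, $\boldsymbol\xi'=\bar{\boldsymbol\eta}-\boldsymbol\xi$, where $\bar{\boldsymbol\eta}$ is the average of the $\boldsymbol\eta_k$ weighted by the increments of the $s_k$.

All values of $\boldsymbol\xi$ and $\boldsymbol\zeta_t$ in a window are within $2hR$ of their common starting value. So a strategy that is an $\varepsilon$-best reply at some time in the window has $|\mathbf p_k-\boldsymbol\xi|\le2h+4hR$ throughout it. By (F2), the other strategies have total weight at most $K\varepsilon/h=h$ in the average. If $\Omega$ is the modulus of continuity of $f$, we obtain

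$$|\bar{\boldsymbol\eta}-f(\boldsymbol\xi)|\le h+\Omega(2h+4hR)+hR,\qquad|\boldsymbol\zeta_t-\boldsymbol\xi(\ln\sigma_t)|\le4hR.$$

Taking $h$ small completes the proof. ∎

## 6. Tree Boosting Does Not Necessarily Converge, Whatever the Learning Rate

**Theorem 6** *For every procedure and every $q$, there are a training set and $q$ test points such that, in every run:*

- *the loss decreases to zero;*
- *the classifier $\operatorname{sign}F_t$ gives the test points each of the $2^q$ labelings infinitely often;*
- *the vector of values of $F_t$ on the training and test points has no limiting direction.*

**Proof** First suppose $q\ge3$. Choose a smooth embedded closed curve in the interior of $I$ that passes through the origin and through every open orthant. Give a tubular neighborhood the coordinates $(\theta,\mathbf u)\in S^1\times\mathbb R^{q-1}$, with the curve at $\mathbf u=0$. Take the vector field $\theta'=1$, $\mathbf u'=-\mathbf u$, cut it off away from the curve, and slow it so that Theorem 5 applies.

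For small $\delta$, the curve $\boldsymbol\xi$ of Theorem 5 keeps $|\mathbf u|=O(\delta)$ and keeps $\theta'$ bounded below by a positive constant. It therefore circles forever. The gaps between the times $\ln\sigma_t$ tend to zero. So the normalized predictions return infinitely often to a fixed compact subset of each open orthant.

In particular, there is a $\kappa>0$ such that $F_t(\mathbf x^1)/\sigma_t$ is above $\kappa$ infinitely often and below $-\kappa$ infinitely often. All training and test values are $O(\sigma_t)$, so there is no limiting direction. The loss decreases to zero by Theorem 2. For $q<3$, discard the extra test points. ∎

Thus there is no norm or other regularizer whose solution describes the limit of these procedures on all separable data, since the limit can fail to exist.

## 7. Conclusions

The cycles found by Rudin et al. (2004) occur in the weights, and they average out to a fixed classifier. The behavior found here occurs in the classifier itself, and it survives every learning rate. Its cause is the rule that selects the weak classifier. Replacing weighted error by an impurity turns an approximate margin maximizer into a system that can play any game.

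The theorems have limits. Apart from the example of Section 3, the training sets are enormous. The test points that keep changing lie outside the support of the training distribution. We assume exact arithmetic, no penalty on leaf values, and no minimum leaf weight. We also do not treat Friedman's (2001) gradient boosting, whose gains are normalized by counts of examples.

Several questions remain. How small can a non-convergent example for stumps be? Which natural distributions lead to games in which fictitious play converges? Is there a split criterion that keeps the practical advantages of the Gini index and always yields a limit?

## Appendix A. Proof of Proposition 3 for Trees of Depth $D\ge2$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $D$, $\mathbf A$ and the $\boldsymbol\omega^i$. We take $n$ large and $N=n^2$.

**The training set.** A site consists of $D$ features, so it holds a string in $\{0,1\}^D$. Call the string of zeros the *blank* and the string of ones the *mask*. Divide the set $E$ of other strings into $E_+$ and $E_-$. For $D=2$ use $\{01\}$ and $\{10\}$, and for $D\ge3$ divide by parity. Strings of $E$ that differ in one bit then lie in different parts.

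Choose rational probability distributions $P_\pm$ with supports $E_\pm$ such that

$$P_+(T)P_-(T')\ne P_-(T)P_+(T')\tag{7}$$

whenever $T,T'\subset E$ are disjoint and nonempty and their union meets both parts. This is possible because each difference is a nonzero polynomial, homogeneous in each distribution. Taking $T'=E\setminus T$ shows that $P_+(T)\ne P_-(T)$ for every nonempty proper subset $T$ of $E$.

The mass of cell $(l,y)$ is distributed according to the following experiment. Independently in each group $k$, *mark* a uniformly random set of $a_{lk}$ sites. Then fill the sites independently. A marked site receives a string drawn from $P_y$. An unmarked site receives the mask with probability $n_{lk}/N$, and the blank otherwise.

**The induction hypothesis.** Let $\chi_j(\mathbf x)$ be $\pm1$ if the string at site $j$ is in $E_\pm$, and $0$ otherwise. We claim that $F_t=\sum_j\lambda_j\chi_j$, where the $\lambda_j$ are nonnegative and differ by at most 3 within each group. This holds at $t=0$. Assume it at time $t$.

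The margin of an example is the sum of the $\lambda_j$ over its marked sites. In block $l$ this is nonnegative and equals $(\mathbf{As})_l+O(1)$. By (1), the ratio of weight to mass varies by a bounded factor within each block, and

$$H(B_l)=\Theta\big(e^{-(\mathbf c+\mathbf{As})_l}\big).\tag{8}$$

Now normalize $H=1$. Let $g_j$ and $w_j$ be the values of $\bar G$ and $H$ on the positive examples marked at $j$. The negative examples give the same values. Both are $\Theta(1/N)$, and $1\le g_j/w_j\le2$. With $\psi_l=\bar G(B_l)/2$, the average of $g_j$ over group $k$ is $\bar a_k/N$.

Let $S_j(T)$ be the set of examples whose string at site $j$ is in $T$. Examples unmarked at $j$ cancel between the two labels, so

$$G(S_j(T))=g_j\big(P_+(T)-P_-(T)\big).$$

For $T\subset E$, the weight of $S_j(T)$ is $w_j(P_+(T)+P_-(T))$. For $j$ in group $k$, the mask has weight $(1+O(1/N))v_k/N$, and the blank has weight $1-O(1/n)$.

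**The root.** Let $\Delta>0$ be the largest difference between the probabilities that $P_+$ and $P_-$ assign to a given bit being 1. By the preceding formulas, the best root split at a site $j$ of group $k$ gains $(1+O(1/n))\Delta^2Ng_j^2/v_k$. The chosen site $j$ therefore satisfies

$$g_j/\sqrt{v_k}\ge0.9\,g_{j'}/\sqrt{v_{k'}}\tag{9}$$

for every site $j'$ in every group $k'$.

**The rest of the tree.** Consider a node $S=S_j(T)$, where $T$ is a proper subcube. A free bit of site $j$ divides it into two parts of weight $\Omega(1/N)$.

If $T\subset E$, the two values of $r$ differ by $\Omega(1)$, by (7). Otherwise $T$ contains exactly one of the blank and the mask. The half containing it has $r=O(1/n)$. The other half is a nonempty proper subset of $E$, so it has $|r|=\Omega(1)$. By (2), the gain is $\Omega(n^{-2})$ in both cases.

Next consider a bit of another site $j'$, and let $S'\subset S$ be the part where it equals 1. Given the cell and the string at $j$, this bit is 1 with probability $\Theta(1/n)$, and $j'$ is marked with probability $O(1/N)$. The same bounds hold for weights. In particular, $H(S')=O(H(S)/n)$.

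Divide $S'$ into the part $S_1$ marked at $j$ and the part $S_0$ unmarked at $j$, ignoring either part if it is empty. Then

$$G(S_1)^2/H(S_1)\le4H(S_1)=O(n^{-3}).$$

Let $H_0\le1$ be the weight of the part of $S$ unmarked at $j$. Then $H(S_0)=\Omega(H_0/n)$. Examples unmarked at both sites cancel, so $G(S_0)=O(H_0/N)$. Hence $G(S_0)^2/H(S_0)=O(n^{-3})$. By Cauchy–Schwarz, $H(S')r(S')^2=O(n^{-3})$. We also have $H(S)r(S)^2\le2|G(S)|=O(1/N)$, so $H(S')r(S)^2=O(n^{-3})$. By (2), the gain is $O(n^{-3})$.

For large $n$, every split is therefore made at site $j$, and the leaves are its $2^D$ strings. (The same estimates cover best-first growth to $2^D$ leaves.) The tree equals $(g_j/w_j)\chi_j$. So $\lambda_j$ increases by an amount in $[\nu_t,2]$.

**The choice of site.** Let $j$ and $j'$ be any two sites of one group, with $\lambda_j-\lambda_{j'}=\theta\ge0$. Exchanging the two sites takes the examples marked only at $j'$ to those marked only at $j$. It preserves masses and raises margins by $\theta$. For $z\ge0$ we have $-1\le(\ln g)'\le-\frac12$, and the examples marked at both sites have weight $O(N^{-2})$. Hence

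$$e^{-\theta}g_{j'}\le g_j\le\big(e^{-\theta/2}+O(1/N)\big)g_{j'}.\tag{10}$$

By (9) and (10), the chosen coefficient is within 1 of the minimum of its group. It grows by at most 2, which completes the induction.

By (10), every site of group $k$ has $g_j\le e^3\bar a_k/N$. Some site of group $k'$ has $g_{j'}\ge\bar a_{k'}/N$. Since $0.9\cdot35>e^3$, Lemma 4 and (9) show that the chosen group has $\pi_k>1/Q$. By (8), its regret is $O(1)$. This gives (F2).

The increments of $\mathbf s_t$ are $O(1)$, and $\sum_j\lambda_j\ge\sum_{\tau<t}\nu_\tau\to\infty$. This gives (F1). The margins $(\mathbf{As}_t)_l+O(1)$ never decrease and tend to infinity, which gives the statements about the loss and the training values.

**The test points.** Given $\boldsymbol\omega$, fill $W\Lambda^{K-k}|\omega_k|$ sites of group $k$ with a string from $E_{\operatorname{sign}\omega_k}$, and leave the rest blank. There is room for this when $n$ is large. At this point, $F_t/W=\langle\boldsymbol\omega,\mathbf s_t\rangle+O(1)$. ∎

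## Appendix B. Proof of Proposition 3 for Stumps

We choose $n$ large, and then $N$ much larger. Constants in $O(\cdot)$ depend only on $\mathbf A$ and the $\boldsymbol\omega^i$. Those in $O_n(\cdot)$ may also depend on $n$. We write $o(1)$ for a quantity that tends to zero as $N\to\infty$ with $n$ and $\mathbf c$ fixed, uniformly over runs and times.

### B.1 The Training Set

There are $K$ *indicator features*, which identify the block, and $K$ groups of $N$ *group features*. Cell $(l,y)$ consists of all points that have indicator $l$ on, the other indicators off, and exactly $n_{lk}+ya_{lk}$ ones in group $k$ for each $k$. The *nominal* masses spread $\mu_l$ uniformly over the cell. We allow any masses within a factor $1\pm1/N$ of these.

The data are linearly separable. Indeed, the number of ones in group 1, minus $n_{l1}$, is a linear function of the features and equals $ya_{l1}$. Both leaves of every stump contain both labels, so all leaf values are finite.

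The classifier is always affine. Write $b$ for its constant term, $b_l$ for the indicator coefficients, and $\lambda_j$ for the group coefficients. Let $\bar\lambda_k$ be the mean over group $k$, and put $u_j=\lambda_j-\bar\lambda_k$. An example in cell $(l,y)$ has margin

$$z_l+y\beta_l+y\sum_ju_jx_j,\qquad\text{where}\quad z_l=\sum_ka_{lk}\bar\lambda_k,\quad\beta_l=b+b_l+\sum_kn_{lk}\bar\lambda_k.$$

Let $L_l^*$ be the least loss on $B_l$ obtainable by adding a constant to $F$ there, and let $L^*=\sum_lL_l^*$. Put

$$m_-=\frac M{Qn},\qquad m_+=\frac{6M\Lambda^K}n,\qquad U=56m_+,\qquad\delta=\frac{m_-}{10}.$$

We will prove that two conditions hold at all times:

- **(I1)** $\lambda_j\ge0$ and $|u_j|\le U$ for every group feature;
- **(I2)** $X:=\ln(L/L^*)\le N^{-1/2}$.

At $t=0$, all coefficients vanish and $X=O(1/N)$. Sections B.2 and B.3 assume both conditions at the current time.

### B.2 Estimates for Blocks and Leaves

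Under the nominal masses on a cell, $\sum_ju_jx_j$ is bounded by $2KQnU=O(1)$. It is a sum of independent samples drawn without replacement, one from each group. So it has mean zero and variance at most $2KQnU^2=O(1/n)$. The logarithms of $\ell$, $g$ and $w$ are 1-Lipschitz. Hence for the cell $\mathcal C=(l,y)$,

$$L(\mathcal C)=\big(1+O(n^{-1/2})\big)\,\mu_l\,\ell(z_l+y\beta_l).\tag{11}$$

The same formula holds for $\bar G$ with $g$, and for $H$ with $w$. It holds for every value of $\beta_l$, so convexity gives $L_l^*=(1+O(n^{-1/2}))\,2\mu_l\ell(z_l)$. Since $z_l\ge0$, condition (I2) implies $L-L^*=o(1)$.

We also need a descent bound. Since $w(z+\zeta)\le e^{|\zeta|}w(z)$, adding a constant $\zeta$ with $|\zeta|\le\frac32$ to $F$ on a set $S$ changes its loss by at most

$$-\zeta G(S)+(e^{|\zeta|}-1-|\zeta|)H(S)\le-\zeta G(S)+0.9\,\zeta^2H(S).\tag{12}$$

**Lemma 7** *The blocks satisfy the following.*

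*(a) $|\beta_l|\le z_l+\frac1{100}$, and $L(\mathcal C)\le3H(\mathcal C)$ for every cell.*

*(b) If $J=\sum_lH(B_l)r(B_l)^2$, then $J/5\le L-L^*\le12J$. In particular, $\sum_l|G(B_l)|=o(1)H$.*

*(c) $|r(B_l)|\le\frac32$.*

*(d) If strategy $k$ has regret above $\ln(100Q)$, then $\pi_k\le1/Q$.*

**Proof** (a) By (11) and $L(B_l)\le L_l^*+o(1)$,

$$\ell(z_l+\beta_l)+\ell(z_l-\beta_l)-2\ell(z_l)\le O(n^{-1/2})+o(1).$$

The left side equals $\int(|\beta_l|-|\zeta-z_l|)_+w(\zeta)\,d\zeta$. If $|\beta_l|>z_l+\frac1{100}$, the interval $[-\frac1{100},0]$ alone contributes a positive absolute constant, which is impossible. The second claim now follows from (1) and (11).

(b) Consider one block, and write $r=r(B_l)$. By (a), $|r|\le3$. Taking $\zeta=r/3$ in (12) gives the lower bound.

For the upper bound, first suppose $|r|\ge\frac12$. Then $L(B_l)\le3H(B_l)\le12H(B_l)r^2$. Now suppose $|r|<\frac12$. At distance $\zeta$ in the direction of descent, the shifted loss has slope at least $H(B_l)(1-e^{-\zeta}-|r|)$. This is nonnegative at $\zeta=2|r|$, so the loss can fall by at most $2H(B_l)r^2$.

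Finally, $J\le5XL\le15XH$, and Cauchy–Schwarz gives $\sum_l|G(B_l)|\le\sqrt{15X}\,H$.

(c) If $|r(B_l)|>\frac32$, then (b) gives $H(B_l)=o(1)$. By (a) and (11), both numbers $z_l\pm\beta_l$ must then be large. There $g/w$ is near 1, so $|r(B_l)|\le1+O(n^{-1/2})+o(1)$. This is a contradiction.

(d) We have $z_l=(\mathbf{As})_l+O(1/n)$. By (1) and the formula for $L_l^*$, it follows that $L_k^*/L^*\le9e^{-\text{regret}}$. Hence

$$\pi_k\le3L(B_k)/L\le27e^{-\text{regret}}+3X\le1/Q.\qquad∎$$

Take $\psi_l=\bar G(B_l)/H$ in Lemma 4. By Lemma 7(a), $1\le\sum_l\psi_l\le3$. Therefore $m_k:=\bar a_k/v_k$ lies in $[m_-,m_+]$. For $j$ in group $k$, put $e_j=m_k-u_j$, and let $S_j$ be the leaf $\{x_j=1\}$.

**Lemma 8** *For $j$ in group $k$,*

$$r(S_j)=e_j+O(n^{-2})+o(1),\qquad r(S_j^c)=o(1),$$

*and the gain of feature $j$ is*

$$\frac HN\Big[\big(1+O(1/n)\big)v_k\,r(S_j)^2+o(1)\Big].$$

**Proof** We compute with nominal masses. The actual masses change each nonnegative sum below by a factor $1\pm1/N$, which the error terms absorb.

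Fix a cell $\mathcal C$ with label $y$ and $p$ ones in group $k$. Exchanging two features of the group preserves masses and changes margins by at most $2U$. Also, $\sum_jH(\mathcal C\cap S_j)=pH(\mathcal C)$. Hence

$$H(\mathcal C\cap S_j)=(1+O(U))\,\frac pN\,H(\mathcal C).\tag{13}$$

The same holds for $\bar G$ and $L$, for every value of $\beta_l$. In the same way, the examples with $x_j=x_{j'}=1$, where $j\ne j'$, have weight $O(p^2/N^2)H(\mathcal C)$.

Pair each example having $(x_j,x_{j'})=(1,0)$ with its exchanged copy. The margin of the copy is larger by $y(u_{j'}-u_j)$. Since $g'=-w$,

$$\bar G(\mathcal C\cap S_j)-\bar G(\mathcal C\cap S_{j'})=y(u_{j'}-u_j)\,\frac pN\,H(\mathcal C)\big(1+O(U)+o(1)\big).$$

Average over $j'$, using $\sum_{j'}u_{j'}=0$, to get

$$\bar G(\mathcal C\cap S_j)=\frac pN\Big[\bar G(\mathcal C)-\big(yu_j+O(n^{-2})+o(1)\big)H(\mathcal C)\Big].$$

Now multiply by $y$ and sum over cells. Since $p=n_{lk}+ya_{lk}$, Lemma 7(b) gives

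$$\sum_{\mathcal C}yp\,\bar G(\mathcal C)=\sum_ln_{lk}G(B_l)+\sum_la_{lk}\bar G(B_l)=(\bar a_k+o(1))H.$$

Both $\sum_{\mathcal C}pH(\mathcal C)$ and $NH(S_j)$ equal $(1+O(1/n))v_kH$. Since $m_k$ and $u_j$ are $O(1/n)$, division gives the formula for $r(S_j)$.

The whole training set has $r=o(1)$ by Lemma 7(b), and $r(S_j^c)=r+O_n(1/N)$. Since $\phi(0)=\phi'(0)=0$,

$$H(S_j^c)\phi(r(S_j^c))-H\phi(r)=o(1)H/N.$$

The remaining term of the gain is $H(S_j)\phi(r(S_j))$, which has the stated form. ∎

### B.3 One Iteration

Suppose that feature $j$ of group $k$ is chosen. Compare gains in Lemma 8 and take square roots. The resulting errors are $O(n^{-2})+o(1)$, which is less than $\delta$. So for every feature $j'$ of every group $k'$,

$$|e_j|\ge\sqrt{v_{k'}/v_k}\;|e_{j'}|-\delta.$$

Every group $k'$ has a feature with $u_{j'}\le0$, and thus with $e_{j'}\ge m_{k'}$. Together with Lemma 4, this gives

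$$|e_j|\ge\max_{j'\in\text{group }k}|e_{j'}|-\delta\ge m_k-\delta,\qquad\text{and}\qquad|e_j|\ge35m_k-\delta\ \text{ if }\pi_k\le1/Q.\tag{14}$$

The iteration changes the constant term and adds some $\alpha$ to $\lambda_j$. We claim that

$$\alpha=\theta\tilde e,\qquad\text{with }0\le\theta\le\nu_t\text{ and }|\tilde e-e_j|\le\delta.\tag{15}$$

For Real AdaBoost, Gentle AdaBoost and LogitBoost, let $\theta=\nu_t$ and let $\tilde e$ be the difference of the two leaf values. Then (15) follows from Lemma 8. For AdaBoost, let $\tilde e=r(S_j)$, so that $|\tilde e|\ge m_-/2$ by (14). Here $\alpha$ is either $0$ or $2\nu_t\operatorname{sign}(\tilde e)\operatorname{artanh}\gamma$. Since $\gamma=o(1)$, (15) holds again.

Now allow the chosen feature to be of either kind. Let $\Phi=\sum_{\text{leaves}}H(S)\phi(r(S))/H$ for the chosen stump. No other stump has a larger value of this expression. We claim that

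$$\ln\frac{L_t}{L_{t+1}}\ge\frac{\nu_t\min(\Phi,\Phi^2)}{60},\qquad\text{and for a group feature also}\qquad\ln\frac{L_t}{L_{t+1}}\ge\frac{|\alpha|\Phi}{60}.\tag{16}$$

By Lemmas 7(c) and 8, both leaves have $|r|\le\frac32$. For Gentle AdaBoost and LogitBoost, (12) shows that the loss falls by at least

$$0.1\,\nu_t\sum_{\text{leaves}}H(S)r(S)^2\ge\nu_t\Phi L/60.$$

Real AdaBoost does at least as well by convexity, since its step on each leaf lies between $\nu_tr(S)$ and the minimizer. For a group feature, (15) gives $|\alpha|\le\nu_t$. This proves (16) for these three algorithms.

For AdaBoost, convexity of $\ln L$ along the step gives $\ln(L_t/L_{t+1})\ge\nu_t\gamma^2/2$. Here $\Phi\le2\gamma$, and for a group feature $|\alpha|\le3\nu_t\gamma$. So (16) holds in this case too.

### B.4 The Two Conditions Persist

Assume (I1) and (I2) at all times up to $t$.

*Condition (I2).* An indicator stump leaves $L^*$ unchanged and does not increase $L$. Suppose instead that a group feature $j$ is chosen. By (13), after any shift of a block, $S_j$ carries a fraction $O_n(1/N)$ of its loss. So $\ln L^*$ falls by at most $C_n|\alpha|/N$, for some $C_n=O_n(1)$.

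By (16), $X$ can then increase only if $\Phi<60C_n/N$. Comparing the chosen stump with each indicator gives $J\le K\Phi H$. So in that case Lemma 7(b) gives $X=O_n(1/N)$ before the iteration. After it, $X$ is still $O_n(1/N)$, which is less than $N^{-1/2}$.

*Condition (I1).* Fix a group $k$ and consider only the iterations that choose it. By (15), the new $\lambda_j$ lies between the old one and

$$\lambda_j+\tilde e=\bar\lambda_k+m_k+(\tilde e-e_j)\in[\bar\lambda_k,\ \bar\lambda_k+2m_+].$$

Hence the least coefficient of the group never decreases. Also, $Y=\max(2m_+,\max_j|u_j|)$ increases by at most $|\alpha|/N$, where the maximum is over the group.

Let $V=\sum_ju_j^2$, summed over the group. Its change in one iteration is

$$\begin{aligned}2\alpha u_j+\alpha^2(1-1/N)&\le\alpha\big(2m_k+2(\tilde e-e_j)-(2-\theta)\tilde e\big)\\&\le-|\alpha|\big(|e_j|-3m_k\big).\end{aligned}\tag{17}$$

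If $Y>6m_+$, then (14) gives $|e_j|\ge4m_+$, so $V$ falls by at least $m_+|\alpha|$.

Consider the last iteration in this group, up to time $t$, that began with $Y\le6m_+$. (If there is none, the group has never been chosen.) It has $|\alpha|\le8m_+$. So it ends with $Y\le7m_+$ and $V\le49Nm_+^2$. The later iterations therefore satisfy $\sum|\alpha|\le49Nm_+$, and together they raise $Y$ by at most $49m_+$. Thus $Y\le U$ at time $t+1$, which completes the induction.

### B.5 Completion of the Proof

We have shown that $\mathbf s_t$ is nondecreasing. Its increments are $O(1/n)$ by (15). Applying Lemma 8 to a feature with $u_j\le0$ gives $\Phi\ge nm_-^2/(8N)$ at all times. By (16), the loss decreases to zero. Then $L^*\to0$, so $z_l\to\infty$ and $\|\mathbf s_t\|_1\to\infty$. This proves (F1).

Suppose that strategy $k$ has regret above $\ln(100Q)$ throughout an interval of time. By Lemma 7(d), (14) and (17), each iteration in group $k$ during that interval lowers $V$ by at least $m_-|\alpha|$. Since $V\le NU^2$, these iterations move $\bar\lambda_k$ by at most $U^2/m_-$ in total. Hence $s_k$ grows by at most $\Lambda^K(U^2/m_-+U)=O(1/n)$. This proves (F2).

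By Lemma 7(a), $|\beta_l|=O(1+\|\mathbf s_t\|_1)$. The same bound therefore holds for $F_t$ on the training set.

Finally, given $\boldsymbol\omega$, take a test point with only indicator 1 on and with $n+W\Lambda^{K-k}\omega_k$ ones in group $k$. For large $n$, these counts lie between $0$ and $2n$. Since $n_{1k}=n$ for every $k$, the value of $F_t$ at this point is

$$\beta_1+W\sum_k\omega_k\Lambda^{K-k}\bar\lambda_k+O(nU)=W\big(\langle\boldsymbol\omega,\mathbf s_t\rangle+O(1)\big)+O(1+\|\mathbf s_t\|_1).$$

None of the constants in $O(\cdot)$ depends on $\mathbf c$ or $W$, and the same $n$ and $N$ serve all the stump procedures. ∎
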